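\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large Recovering Sets on Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a recovering set, every pair of points is determined by its meet and also by its join. We prove lower bounds that limit how far the upper bounds of Huang and Bidkhori for these sets can be improved. On the product $D_l^k$ of $k$ chains with $l$ elements, for fixed $k$ and $l\to\infty$, we construct recovering sets of size $l^{\lfloor 3k/8\rfloor-o(1)}$, whereas separable codes reach only the exponent $k/3+O(1)$. For $k=5$ we show that the largest size has order $l^2$. On the Boolean lattice $B_n$ we obtain recovering sets of size at least $2^{0.2595n}$ for all large $n$.
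\end{abstract}

\maketitle

\section{\textbf{Introduction}}

This paper is about the size of recovering sets $\R_L$ on a lattice $L$, see Definition \ref{drec}. Huang and Bidkhori \cite{HB} introduced these sets together with the wider class of strongly cancellative sets. On the Boolean lattice $B_n$ and on the product $D_l^k$ of $k$ chains with $l$ elements, their entropy arguments give
\begin{equation}\label{eHB}
|\R_{B_n}|\le \sqrt3\cdot 2^{0.4392n},\qquad
|\R_{D_l^k}|\le (2l)^{k/2}+\frac{k(l-1)}2+1 .
\end{equation}
The second bound holds for all strongly cancellative sets, and they construct such sets of size $l^{\lfloor k/2\rfloor}$. They give no construction of large recovering sets. We ask how much room for improvement \eqref{eHB} leaves.

Recovering sets were modelled on the recovering pairs of Ahlswede and Simonyi \cite{AS}; see \cite{Co,FH} for recent work on pairs. If only joins are constrained, one obtains on $B_n$ the union-free families of Frankl and F\"uredi \cite{FF}, which were studied further by Coppersmith and Shearer \cite{CS}.

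The best general lower bounds that we know how to deduce from the literature come from separable codes. For even $k$, the strongly cancellative set in \cite{HB} consists of the points
\[
(x_1,\,l-1-x_1,\,\ldots,\,x_{k/2},\,l-1-x_{k/2}).
\]
The meet or the join of two such points records exactly the unordered pairs $\{x_i,x_i'\}$. Its recovering subsets are therefore the $\overline2$-separable codes of length $k/2$. For fixed $k$, the random codes of Gao and Ge \cite{GG} have size $\Omega(l^{k/3})$, and Blackburn \cite{Bl}, sharpening their upper bound, showed that no such code has more than $\frac32 l^{\lceil k/3\rceil}$ words. The exponent $k/3$ is also where the usual deletion estimate stops, because four independent points from any distribution on $D_l^k$ satisfy $a\wedge b=c\wedge d$ with probability at least $l^{-k}$. For $l=2$, the codes of Lindstr\"om \cite{Li} give recovering sets of size $\Omega(2^{n/4})$ on $B_n$.

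We improve both exponents. Section 2 contains the definitions and a lemma of Behrend type. In Section 3 we show that $B_n$ has a recovering set of size at least $2^{0.2595n}$ for large $n$, so the constant $0.4392$ in \eqref{eHB} cannot be brought below $0.2595$. In Section 4 we construct large sets of integer vectors in which a pair can be identified from the values of linear forms, without knowing which member of the pair supplied which value. In Section 5 we first show that the largest recovering set on $D_l^5$ has order $l^2$. We then prove our main result, Theorem \ref{tmain}: for fixed $k$ and $l\to\infty$, there are recovering sets with
\[
|\R_{D_l^k}|\ge l^{\lfloor 3k/8\rfloor-o(1)} .
\]
This exponent exceeds $k/3$ whenever $8\mid k$ or $k\ge22$, by an amount linear in $k$. The gap between $3/8$ and $1/2$ remains open, and the theorem makes no claim for fixed $l$ and growing $k$.

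\section{\textbf{Preliminaries}}

The lattice $B_n$ consists of the subsets of $\{1,\ldots,n\}$, with meet $\cap$ and join $\cup$. The lattice $D_l^k$ is $\{0,\ldots,l-1\}^k$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. We use the same operations on $\Z^k$, where they commute with translations. The first two definitions are those of \cite{HB}.

\begin{definition}
A set $\C_L\subseteq L$ is \textit{strongly cancellative} if, for each $a\in\C_L$, the maps $b\mapsto a\wedge b$ and $b\mapsto a\vee b$ are both injective on $\C_L\setminus\{a\}$.
\end{definition}

\begin{definition}\label{drec}
A set $\R_L\subseteq L$ is \textit{recovering} if it is strongly cancellative and no four different points $a,b,c,d\in\R_L$ satisfy
\begin{equation}\label{ecoll}
a\wedge b=c\wedge d\quad\text{or}\quad a\vee b=c\vee d .
\end{equation}
Equivalently, for points of $\R_L$ with $a\ne b$ and $c\neq d$, condition \eqref{ecoll} implies $\{a,b\}=\{c,d\}$.
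\end{definition}

The following terms describe the solutions of \eqref{ecoll}.

\begin{definition}
Let $(a,b,c,d)$ be a quadruple of points, not necessarily different. Its \textit{sides} are the four pairs of positions $ac$, $bd$, $ad$, $bc$. The sides $ac$ and $bd$ are \textit{opposite}, and so are $ad$ and $bc$. A function $f$ is \textit{constant on} the side $ac$ if $f(a)=f(c)$, and likewise for the other sides.
\end{definition}

Suppose that $a\wedge b=c\wedge d$ in $\Z^k$. In each coordinate, the common minimum is attained by one of $a,b$ and by one of $c,d$. We fix one such choice and call it the \textit{side of that coordinate}. Each coordinate is constant on its side.

Our main tool is a planar version of Behrend's sphere construction \cite{Be}.

\begin{lemma}\label{lplane}
Let $\eta>0$. For every sufficiently large prime $p$ there is a set $Q_p\subseteq\F_p^2$ with $|Q_p|\ge p^{2-\eta}$ and the following property. If points $(x_a,y_a)$, $(x_b,y_b)$, $(x_c,y_c)$, $(x_d,y_d)$ of one translate of $Q_p$ satisfy
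\begin{equation}\label{eplane}
x_a=x_c,\qquad y_b=y_d,\qquad x_a-y_a=x_d-y_d,\qquad x_b+y_b=x_c+y_c,
\end{equation}
then all four points are equal.
\end{lemma}

\begin{proof}
The equations are invariant under translation, so it is enough to treat $Q_p$ itself. Fix an integer $\nu>4/\eta$ and put $M=\lfloor p^{1/\nu}/2\rfloor$. For $X\in\{0,\ldots,M-1\}^\nu$, let $\phi(X)=\sum_{i=1}^{\nu}X_i(2M)^{i-1}$. A sum of two such numbers involves no carries and is less than $p$. Hence $\phi(X)+\phi(X')$ modulo $p$ determines the vector $X+X'$.

As $(X,Y)$ runs over the $M^{2\nu}$ pairs of such vectors, $(\|X\|^2,\langle X,Y\rangle)$ takes at most $(\nu M^2)^2$ values. Let $Q_p$ consist of the points $(\phi(X),\phi(Y))$ belonging to a most frequent value. Then $|Q_p|\ge M^{2\nu-4}/\nu^2\ge p^{2-\eta}$ for large $p$.

Writing the third equation of \eqref{eplane} as $x_a+y_d=x_d+y_a$, we see that all four equations hold for the underlying vectors. Put $X=X_a=X_c$, $Y=Y_b=Y_d$, $S=X_b-X$ and $T=X_d-X$. Then $Y_c=Y+S$ and $Y_a=Y-T$. Since $\langle X,Y_c\rangle=\langle X,Y_a\rangle$, we have $\langle X,S+T\rangle=0$. Therefore
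\[
0=\|X+S\|^2+\|X+T\|^2-2\|X\|^2=\|S\|^2+\|T\|^2,
\]
and $S=T=0$.
\end{proof}

\section{\textbf{Recovering Sets on $B_n$}}

In this section we start from Tolhuizen's construction of cancellative families by invertible submatrices \cite{To}, which is also described in \cite{FH}. We impose his condition on a set and on its complement. The remaining quadruples are removed by random selection and deletion, as in \cite{FF}.

\begin{theorem}\label{tbool}
For every even $n\geq 2$ there is a recovering set with
\[
|\R_{B_n}|\ge \frac{1}{162\,(n+1)^{4/3}}\left(\frac{9800}{5713}\right)^{n/3}.
\]
In particular, $B_n$ has a recovering set of size at least $2^{0.2595n}$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $n=2m$, and identify sets with vectors in $\F_2^n$. Let $\mathcal X$ be the family of $m$-element sets, and put $M=|\mathcal X|\ge 2^n/(n+1)$. Choose an $m\times n$ matrix $H$ over $\F_2$ and a vector $z\in\F_2^m$, independently and uniformly. Let $\C$ consist of those $a\in\mathcal X$ for which $Ha=z$, the columns of $H$ indexed by $a$ form a basis, and the remaining columns also form a basis. A random square matrix over $\F_2$ is invertible with probability greater than $1/4$, so the expected size of $\C$ is at least $2^{-m}M/16$.

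Let $a,b,c\in\C$, so that $H(b+c)=0$. If $a\cup b=a\cup c$, then $b+c$ is supported on $a$. If $a\cap b=a\cap c$, it is supported on the complement of $a$. In both cases $b=c$. Thus $\C$ is always strongly cancellative.

Next we count the quadruples in $\mathcal X^4$ with $a\cup b=c\cup d$. For $t>0$, give an arbitrary quadruple of sets the weight $t^{|a|+|b|+|c|+|d|}$. The solutions of $a\cup b=c\cup d$ have total weight $(1+(2t+t^2)^2)^n$, and a quadruple in $\mathcal X^4$ has weight $t^{2n}$. Taking $t=5/7$, we find at most $\kappa^n$ solutions in $\mathcal X^4$, where
\[
\kappa=t^{-2}+(2+t)^2=\frac{11426}{1225}=9.327\ldots .
\]
The random affine map $a\mapsto Ha+z$ takes independent uniform values at affinely independent points. For a solution with four different sets there are two cases.

\begin{enumerate}
\item $a+b+c+d\ne0$. The four vectors are affinely independent, so they all lie in $\C$ with probability at most $2^{-4m}$.
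\item $a+b+c+d=0$. Any three of the vectors are affinely independent, so the probability is at most $2^{-3m}$. Here both $a\cup b=c\cup d$ and $a+b=c+d$, which leaves six possibilities in each coordinate. Hence there are at most $6^n$ such solutions.
\end{enumerate}
By complementation, the same estimates hold for $a\cap b=c\cap d$.

Define $\tau>0$ by $\tau^3=M/(128\kappa^n)$, and keep each member of $\C$ independently with probability $2^m\tau$. This is allowed because $2^m\tau\le(2^{5/2}/\kappa)^{n/3}<1$. The expected number of sets kept is at least $\tau M/16$. Since $6\sqrt2<\kappa$, the expected number of quadruples of different kept sets that satisfy \eqref{ecoll} is at most
\[
2\tau^4\left(\kappa^n+2^m6^n\right)\le4\tau^4\kappa^n=\frac{\tau M}{32}.
\]
Delete one set from each such quadruple. For some outcome, this leaves a recovering set of size at least
\[
\frac{\tau M}{32}\ge\frac{M^{4/3}}{162\,\kappa^{n/3}}\ge\frac{(16/\kappa)^{n/3}}{162\,(n+1)^{4/3}} .
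\]
Finally, $16/\kappa=9800/5713$ and $\frac13\log_2(9800/5713)=0.25951\ldots$. For odd $n$ we use the sublattice $B_{n-1}$.
\end{proof}

\section{\textbf{Identifying Pairs by Linear Forms}}

On long chains, the equation $a\wedge b=c\wedge d$ will tell us that many linear forms are constant on sides of the quadruple, but we will have no control over which sides these are. In this section we construct one set that handles all the possibilities.

\begin{definition}
Two linear forms $f,g$ make a \textit{cover} of $(a,b,c,d)$ if
\begin{enumerate}
\item each of $f$ and $g$ is constant on at least one side, and
\item there are two opposite sides on each of which $f$ or $g$ is constant.
\end{enumerate}
\end{definition}

The case $m=2$ of the next theorem is close to the construction of parent-identifying codes of length four by Alon, Fischer and Szegedy \cite{AFS}. Lifting a solution-free set of residues to the integers, one digit at a time, is a device used by Ruzsa \cite{Ru}. Here we give each arrangement of covers its own prime, and we choose a linear code that splits, modulo that prime, into pieces of dimension one and two.

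\begin{theorem}\label{tcode}
Let $m\ge1$ and $\eps>0$. Let $\Phi$ be a finite set of integer linear forms on $\Z^N$ that contains $2m$ linearly independent forms. For all sufficiently large $q$ there is a set $A\subseteq\{-q,\ldots,q\}^N$ with $|A|\ge q^{m-\eps}$ and the following property. If $(a,b,c,d)\in A^4$ has $m$ covers that together consist of $2m$ linearly independent forms of $\Phi$, then $\{a,b\}=\{c,d\}$.
\end{theorem}

\begin{proof}
We first sort the covers. After possibly exchanging $f$ and $g$, each cover has one of the following types.
\begin{enumerate}
\item[(I)] $f$ is constant on $ac$, and $g$ is constant on $bd$.
\item[(II)] $f$ is constant on $ad$, and $g$ is constant on $bc$.
\item[(III)] $f$ is constant on both $ac$ and $bd$, and $g$ is constant on $ad$ or on $bc$.
\item[(IV)] $f$ is constant on both $ad$ and $bc$, and $g$ is constant on $ac$ or on $bd$.
\end{enumerate}
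Indeed, consider the two opposite sides in the definition. If one form is constant on the first and the other form on the second, the type is I or II. Otherwise one form is constant on both and the other on neither, and the type is III or IV. We assign one type to each cover. Exchanging $c$ and $d$ exchanges I with II and III with IV, so we may assume that type I occurs no more often than type II.

A \textit{scheme} $\pi$ is a list $f_1,g_1,\ldots,f_m,g_m$ of linearly independent forms of $\Phi$, together with an integer $r$ satisfying $0\le r\le m/2$. A quadruple \textit{follows} $\pi$ if
\begin{itemize}
\item for $1\le i\le r$, the forms $(f_{2i-1},g_{2i-1})$ make a cover of type I and $(f_{2i},g_{2i})$ make a cover of type II;
\item for $2r<j\le m$, the forms $(f_j,g_j)$ make a cover of type II, III or IV.
\end{itemize}
It is enough to construct $A$ so that every quadruple in $A^4$ that follows a scheme has $a=d$ and $b=c$.

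\medskip
\noindent\textit{The linear code.}
Let $\sigma\ge1$ be the number of schemes, and put $\eta=\eps/(2m\sigma)$. Choose different primes $p_\pi$, one for each scheme, so large that Lemma \ref{lplane} applies and the forms of $\pi$ remain independent modulo $p_\pi$.

For an integer $N\times m$ matrix $G$ and a form $f$, write $\tilde f(z)=f(Gz)$, where $z\in\Z^m$. We choose $G$ so that every scheme $\pi$ satisfies the following congruences modulo $p_\pi$, for $1\le i\le r$ and $2r<j\le m$:
\begin{equation}\label{emod}
\begin{aligned}
\tilde f_{2i-1}(z)&\equiv z_{2i-1}, &\qquad \tilde g_{2i-1}(z)&\equiv z_{2i},\\
\tilde f_{2i}(z)&\equiv z_{2i-1}-z_{2i}, & \tilde g_{2i}(z)&\equiv z_{2i-1}+z_{2i},\\
\tilde f_j(z)&\equiv z_j, & \tilde g_j(z)&\equiv z_j.
\end{aligned}
\end{equation}
For a single scheme, these can be solved one column of $G$ at a time, because the $2m$ forms map $\F_{p_\pi}^N$ onto $\F_{p_\pi}^{2m}$. The Chinese remainder theorem then gives one matrix $G$ for all schemes. By \eqref{emod}, $G$ has rank $m$. Since $G$ does not depend on $q$, there is a constant $C$ such that, with $U=\lfloor q/C\rfloor$, it maps the box $W=\{0,\ldots,U-1\}^m$ injectively into $\{-q,\ldots,q\}^N$.

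\medskip
\noindent\textit{The digit conditions.}
Consider a scheme $\pi$ and write $p=p_\pi$. Let $h_\pi$ be the least integer with $p^{h_\pi}\ge U$. For $x\in\Z$, let $\delta_h(x)\in\F_p$ be the residue of $\lfloor x/p^h\rfloor$. We will use that
\begin{equation}\label{edigit}
\delta_h(x+p^hy)-\delta_h(x)=y\quad\text{in }\F_p,\qquad\text{for all } x,y\in\Z.
\end{equation}
For all $\pi$, all $1\le i\le r$ and all $0\le h<h_\pi$, choose independent uniform vectors $\omega_{\pi,i,h}\in\F_{p_\pi}^2$. Let $W'$ be the set of $z\in W$ that satisfy all the conditions
\begin{equation}\label{ekeep}
\bigl(\delta_h(\tilde f_{2i-1}(z)),\ \delta_h(\tilde g_{2i-1}(z))\bigr)\in Q_{p_\pi}+\omega_{\pi,i,h}.
\end{equation}
A fixed $z\in W$ belongs to $W'$ with probability at least
\[
\prod_\pi p_\pi^{-\eta mh_\pi}\ge\prod_\pi(p_\pi U)^{-\eta m}=\gamma\,U^{-\eps/2},
\]
where $\gamma>0$ does not depend on $q$. Fix the vectors $\omega_{\pi,i,h}$ so that $|W'|\ge\gamma U^{m-\eps/2}$, and put $A=GW'$. Then $|A|\ge q^{m-\eps}$ for large $q$.

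\medskip
\noindent\textit{Identifying the pair.}
Let $a,b,c,d\in W'$ be such that $(Ga,Gb,Gc,Gd)$ follows $\pi$, and write $p=p_\pi$. We prove by induction that
\[
a\equiv d\quad\text{and}\quad b\equiv c\pmod{p^h}\qquad\text{for }0\le h\le h_\pi .
\]
This is trivial for $h=0$. Suppose that it holds for some $h<h_\pi$, and write $a-d=p^hv$ and $b-c=p^hw$ with $v,w\in\Z^m$. We must show that $v\equiv w\equiv0$ modulo $p$.

First let $j>2r$. By \eqref{emod}, each of the three possible types gives $v_j\equiv w_j\equiv0$:
\begin{enumerate}
\item In type II, $\tilde f_j(v)=0$ and $\tilde g_j(w)=0$.
\item In type III, $\tilde f_j(a+b-c-d)=0$, so $v_j+w_j\equiv0$. Moreover $\tilde g_j(v)=0$ or $\tilde g_j(w)=0$.
\item In type IV, $\tilde f_j(v)=0$ and $\tilde f_j(w)=0$.
\end{enumerate}

Now let $1\le i\le r$. For $z=a,b,c,d$, let $(x_z,y_z)$ be the point on the left of \eqref{ekeep}. These four points lie in one translate of $Q_p$. The cover of type I gives $x_a=x_c$ and $y_b=y_d$. By \eqref{edigit} and \eqref{emod}, we have in $\F_p$
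\begin{equation}\label{ediff}
x_a-x_d=v_{2i-1},\quad y_a-y_d=v_{2i},\quad x_b-x_c=w_{2i-1},\quad y_b-y_c=w_{2i}.
\end{equation}
The cover of type II gives $\tilde f_{2i}(v)=0$ and $\tilde g_{2i}(w)=0$, so $v_{2i-1}-v_{2i}\equiv0$ and $w_{2i-1}+w_{2i}\equiv0$. By \eqref{ediff}, these are the last two equations of \eqref{eplane}. Lemma \ref{lplane} shows that the four points are equal, so all four quantities in \eqref{ediff} vanish. This completes the induction.

Since $p^{h_\pi}\ge U$ and $a,b,c,d\in W$, we conclude that $a=d$ and $b=c$.
\end{proof}

\section{\textbf{Recovering Sets on $D_l^5$ and $D_l^k$}}

We begin with five chains, where a linear construction alone gives the right order of magnitude.

\begin{proposition}
Every strongly cancellative set on $D_l^5$ has at most $20l^2+1$ points, and there is a recovering set on $D_l^5$ with $(2\lfloor (l-1)/6\rfloor+1)^2$ points.
\end{proposition}

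\begin{proof}
Fix a point $a$ of a strongly cancellative set. For every other point $b$, one of $a\wedge b$ and $a\vee b$ differs from $a$ in at most two coordinates. There are at most $10l^2$ such lattice points, and each occurs at most once as a meet with $a$ and at most once as a join with $a$. This proves the upper bound.

For the construction, put $q=\lfloor (l-1)/6\rfloor$ and take the points
\[
(x,\ x+2y,\ -x+y,\ -x-y,\ x-2y),\qquad x,y\in\{-q,\ldots,q\}.
\]
A translate of this set lies in $D_l^5$, and any two coordinates determine the point. For all real $(x,y)\ne(0,0)$, the displayed vector has at least two positive and at least two negative entries. By symmetry it is enough to check this for $x,y\ge0$, where it follows by considering $x>y$ and $x\le y$ separately.

Suppose that $a\wedge b=c\wedge d$ with $a\neq b$ and $c\neq d$. Two of the five coordinates have the same side, so we may assume that $a=c$. There are two coordinates with $b_i<a_i$, and in these $a\wedge b=a\wedge d$ forces $d_i=b_i$. Hence $b=d$. Joins are treated in the same way.
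\end{proof}

For general $k$, we write each coordinate with a high digit and a low digit, both of size about $\sqrt l$. The coordinates are grouped into pairs and triples. The two coordinates of a pair have constant sum, as in \cite{HB}. In a triple only the high digits have constant sum, and the low digits are unrestricted. We will see that a triple supplies two covers and one spare form, while a pair supplies two forms that each make a cover with any spare form. Two triples and one pair thus give six covers in eight coordinates, and each cover is worth a factor $l^{1/2-o(1)}$.

\begin{theorem}\label{tmain}
Fix $k\ge3$ and $\eps>0$. For all sufficiently large $l$ there is a recovering set on $D_l^k$ with
\[
|\R_{D_l^k}|\ge l^{\lfloor 3k/8\rfloor-\eps}.
\]
\end{theorem}

\begin{proof}
Write $k=8t+k_0$ with $0\le k_0\le7$, and put $s=2t+\lfloor k_0/3\rfloor$. Since $\lfloor k_0/3\rfloor=\lfloor 3k_0/8\rfloor$ in this range, we have
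\[
s\ge2t,\qquad 3s+2t\le k,\qquad s+t=\lfloor3k/8\rfloor .
\]
We use $s$ triples and $t$ pairs of coordinates, and keep any remaining coordinates constant.

Put $N=5s+2t$ and $m=2s+2t$, so that $N\ge2m$. Name the coordinate forms of $\Z^N$
\[
X_{i,1},\ X_{i,2},\ x_{i,1},\ x_{i,2},\ x_{i,3}\quad(1\le i\le s),\qquad Y_j,\ y_j\quad(1\le j\le t).
\]
Let $\Phi$ consist of these forms and the forms $X_{i,3}=-X_{i,1}-X_{i,2}$. Put $q=\lfloor\sqrt l/4\rfloor$, and let $A\subseteq\{-q,\ldots,q\}^N$ be given by Theorem \ref{tcode}.

With $K=2q+1$, let $E\colon\Z^N\to\Z^{3s+2t}$ be the linear map with coordinates
\begin{align*}
&KX_{i,1}+x_{i,1},\quad KX_{i,2}+x_{i,2},\quad KX_{i,3}+x_{i,3} &&(1\le i\le s),\\
&KY_j+y_j,\quad -KY_j-y_j &&(1\le j\le t).
\end{align*}
When $|x|\le q$, the integer $KX+x$ determines $(X,x)$, and these integers are ordered lexicographically by $(X,x)$. In particular $E$ is injective on $A$. Every coordinate of a point of $E(A)$ has absolute value at most $2qK+q\le7q^2$, so a translate of $E(A)$ lies in $D_l^{3s+2t}$. For large $l$, its size is at least $q^{m-\eps}\ge l^{s+t-\eps}$. It remains to show that $E(A)$ is recovering.

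Suppose that $a,b,c,d\in\{-q,\ldots,q\}^N$ satisfy
\begin{equation}\label{emeet}
E(a)\wedge E(b)=E(c)\wedge E(d).
\end{equation}
We claim that $(a,b,c,d)$ has $m$ covers consisting of $2m$ linearly independent forms of $\Phi$.

Consider one triple, and omit its index $i$. For $e=1,2,3$, both $X_e$ and $x_e$ are constant on the side of the $e$-th coordinate of the triple. By the lexicographic order,
\[
\mu_e:=\min\bigl(X_e(a),X_e(b)\bigr)=\min\bigl(X_e(c),X_e(d)\bigr).
\]
Since $X_1+X_2+X_3=0$, we have $\mu_1+\mu_2+\mu_3\le0$. We distinguish two cases.

\begin{enumerate}
\item $\mu_1+\mu_2+\mu_3=0$. Then $X_e$ takes the value $\mu_e$ at all four points, for each $e$. Hence $(X_1,x_1)$ and $(X_2,x_2)$ are covers. We call $x_3$ the spare form of the triple.

\item $\mu_1+\mu_2+\mu_3<0$. Then $(X_1,X_2,X_3)$ takes different values at $a$ and $b$, and both values have sum zero. So the triple has a coordinate in which $E(a)$ is strictly smaller than $E(b)$, and another in which $E(b)$ is strictly smaller than $E(a)$. The same holds for $c$ and $d$. Thus each of the four positions belongs to the side of some coordinate of the triple. A collection of sides with no two opposite involves at most three positions, so two coordinates $e,e'$ have opposite sides. Hence $(X_e,X_{e'})$ and $(x_e,x_{e'})$ are covers. We call the remaining low digit $x_{e''}$ the spare form.
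\end{enumerate}
In both cases the spare form is constant on some side. We have used three low digits and two high digits, and these five forms are linearly independent.

Now consider the $j$-th pair. By \eqref{emeet}, the form $KY_j+y_j$ has the same minimum and the same maximum on $\{a,b\}$ as on $\{c,d\}$. It is therefore constant on two opposite sides, and so are $Y_j$ and $y_j$. Consequently each of these two forms makes a cover with any spare form. Since $s\ge2t$, we can give the $2t$ forms $Y_j,y_j$ different spare forms as partners.

Altogether we have $2s+2t=m$ covers. Their forms are linearly independent, because different triples and pairs involve disjoint sets of variables. This proves the claim.

If instead $E(a)\vee E(b)=E(c)\vee E(d)$, then $(-a,-b,-c,-d)$ satisfies \eqref{emeet}, and it has the same covers as $(a,b,c,d)$. So for $a,b,c,d\in A$, either equation implies $\{a,b\}=\{c,d\}$ by Theorem \ref{tcode}. Hence $E(A)$ is a recovering set.
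\end{proof}

\end{document}
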